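# Approximation thresholds of cooperative item collecting with at most two players per item

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the cooperative item collecting problem (CIC), players may reverse their signals within a budget. An item yields its profit with weight $1-\lambda$ if all its signals are blue, and with weight $\lambda$ if all are red. This paper asks how the best polynomial time approximation ratio depends on $\lambda$, when each item has at most two players. The hardness statements assume NP $\not\subseteq$ BPP. With enough budget, and under the Unique Games Conjecture, the best ratio is shown to be $\alpha_{GW}-(\sigma+o(1))|1-2\lambda|$ as $\lambda\to1/2$. Here $\alpha_{GW}=0.8785\ldots$ is the Goemans–Williamson constant, and $\sigma$ is given by a variational formula and lies between 0.040 and 0.067. Moreover, every $\lambda\ne1/2$ is strictly harder than MAX CUT. With general costs and budgets, a randomized algorithm of ratio $\Omega(\sqrt\lambda\log(1/\lambda))$ is designed for $0<\lambda\le1/2$. This order is shown to be optimal under the Small Set Expansion Hypothesis.

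**Key words**: Cooperative arc reversing, Approximation thresholds, Semidefinite programming, Calibrations, Quadratic knapsack problems

## 1. Introduction

In this paper, we study the approximability of problem CIC, introduced by Karuno and Tanaka (2017). Each player sends blue or red signals to some items, and can reverse all of them at a cost. An item is collected when its signals agree. The problem adds two features to a via minimization model of circuit design: a budget on the reversals, and a coefficient $\lambda$ which weighs red agreement against blue agreement. Karuno and Tanaka proved NP-hardness and tested greedy heuristics at five values of $\lambda$. We ask how much harder the problem becomes when the two kinds of agreement are valued unequally. We treat items with at most two players, since with three players and a general budget no constant ratio can be expected (see Section 6).

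With enough budget, two values of $\lambda$ give well known problems. At $\lambda=1/2$ we have MAX 2-LIN, the signed form of MAX CUT. Its ratio $\alpha_{GW}$ (Goemans and Williamson, 1995) is optimal under the Unique Games Conjecture (Khot et al., 2007; Mossel et al., 2010). At $\lambda=0$ we have MAX 2-AND, whose threshold under the same conjecture lies between 0.87414 (Brakensiek et al., 2023) and 0.87435 (Austrin, 2010). Raghavendra (2008) identifies the threshold for each $\lambda$ with an integrality ratio, but this does not tell whether the threshold stays at $\alpha_{GW}$ near $\lambda=1/2$, or how it leaves that value. With a general budget, the case $\lambda=0$ contains the densest $k$-subgraph problem. Ghoshal and Lee (2022) obtained tight bounds for such problems in terms of the fraction of variables that may be chosen.

We first show that, with enough budget, the threshold has a corner at $\lambda=1/2$, and we characterize its slope (Theorem 1). The slope is more than nine times the mean slope between $\lambda=1/2$ and $\lambda=0$. The main step is to construct a distribution of nonzero biases on which no odd threshold rounding beats $\alpha_{GW}$. Distributions with varying biases at the Goemans–Williamson angle were used for MAX BISECTION by Brakensiek et al. (2025), with finite support and computer verification. Ours has to be exactly tight, which rules out finite support. We verify it by a calibration, an idea taken from the work of Cabré (2020) and Pagliari (2020) on nonlocal perimeters.

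We then show that, with a general budget, the threshold has order $\sqrt\lambda\log(1/\lambda)$ (Theorem 2). The algorithm allows arbitrary costs and never exceeds the budget. The algorithmic halves of both theorems are unconditional, and the hardness halves use the assumptions stated in Section 2.3.

## 2. Problem Description

### 2.1. Basic Notations

Let $I$ be a set of items with profits $p_i>0$, and $J$ a set of players with costs $0<c_j\le b$, where $b$ is the budget. Each item $i$ has one or two players $j$, with initial signals $e_{ij}=+1$ (blue) or $e_{ij}=-1$ (red). A reversing vector $x\in\{0,1\}^J$ changes the signals into $e_{ij}(-1)^{x_j}$. It is feasible if $\sum_jc_jx_j\le b$, and we identify it with its set of reversed players. We maximize
$$f(x)=(1-\lambda)f_B(x)+\lambda f_R(x),\tag{1}$$
where $f_B(x)$ (resp., $f_R(x)$) is the total profit of the items whose signals are all blue (resp., all red). The optimal value is $f^*$. An instance has *enough budget* if $b=\sum_jc_j$.

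For a fixed rational $\lambda\in[0,1]$, let $\alpha(\lambda)$ be the supremum of the expected approximation ratios of randomized polynomial time algorithms on enough budget instances. Let $\beta(\lambda)$ be the same supremum for general budgets. Exchanging the colors exchanges $\lambda$ and $1-\lambda$, so we assume $\lambda\le1/2$ and put $\mu=1-2\lambda$. An item with signals $\chi,\chi'$ contributes
$$\tfrac14p_i\,\bigl(1+\chi\chi'+\mu(\chi+\chi')\bigr),\tag{2}$$
where $\chi'=\chi$ for an item with one player. Thus the enough budget problem is the weighted constraint problem with the payoff (2) on pairs of literals.

### 2.2. Vector Representation of the Signals

Here and in Section 3, the budget is enough and the profits are scaled to have sum 4. The basic semidefinite relaxation has unit vectors $z_0$ and $z_j$, $j\in J$. An item with players $j,k$ (possibly equal) has the *configuration*
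$$(u,v,w)=(e_{ij}\,z_0\cdot z_j,\ e_{ik}\,z_0\cdot z_k,\ e_{ij}e_{ik}\,z_j\cdot z_k),$$
which must satisfy
$$|u+v|\le1+w,\qquad|u-v|\le1-w.\tag{3}$$
We call $u$ and $v$ biases. Choosing an item in proportion to its profit gives a distribution $D$ of configurations.

For an odd function $t$, *threshold rounding* takes a standard Gaussian vector $G$ in $z_0^\perp$ and sets $(-1)^{x_j}=\operatorname{sgn}(G\cdot z_j+t(z_0\cdot z_j))$. Let $(X,Y)$ be centered and jointly Gaussian, with variances $1-u^2$, $1-v^2$ and covariance $w-uv$. Let $\Phi$ be the standard normal distribution function, and put $\Psi=2\Phi-1$. Define
$$M_t(u,v,w)=\mathbb E[\operatorname{sgn}(X+t(u))\operatorname{sgn}(Y+t(v))],\qquad N_t(u)=\Psi\bigl(t(u)/\sqrt{1-u^2}\bigr).$$
The relaxed value and the expected rounded value are
$$\mathrm{sdp}(D)=\int\bigl(1+w+\mu(u+v)\bigr)dD,\qquad\mathrm{val}(D,t)=\int\bigl(1+M_t+\mu(N_t(u)+N_t(v))\bigr)dD.\tag{4}$$
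We use these notations for any distribution on the set (3).

Let $\mathcal T$ be the class of continuous odd functions $t:[-1,1]\to\mathbb R$ with $t(1)\ne0$. For $t\in\mathcal T$, the variables $X+t(u)$ and $Y+t(v)$ have no atom at zero, so $M_t$ is continuous on the compact set (3).

For the linear function $t(u)=su$, we write $s$ in place of $t$. We allow $s=\pm\infty$, with $t(0)=0$. Clearly $M_{-s}=M_s$ and $N_{-s}=-N_s$. Let $S$ be an independent standard normal variable. Then $X+Su$ and $Y+Sv$ are standard normal with correlation $w$, and hence
$$\mathbb E\,M_{|S|}=\tfrac2\pi\arcsin w,\qquad\mathbb E\,N_{|S|}(u)=\tfrac2\pi\arcsin u.\tag{5}$$
This is hyperplane rounding. The inequality of Goemans and Williamson (1995) reads
$$1+\tfrac2\pi\arcsin w\ge\alpha_{GW}(1+w),\tag{6}$$
with equality exactly at $w=-1$ and $w=\rho=\cos\theta$. Here $\theta\approx0.81047$ solves $(\pi-\theta)\sin\theta=1+\cos\theta$, and $\alpha_{GW}=2/(\pi\sin\theta)$. The ratio $\theta/\pi$ is irrational, since otherwise this equation would make $\pi$ algebraic. We put $q=\frac2\pi\arcsin\rho$, so that $1+q=\alpha_{GW}(1+\rho)$.

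### 2.3. Assumptions and Known Results

Assumption (U) is the Unique Games Conjecture (Khot, 2002) together with NP $\not\subseteq$ BPP. A proof of the conjecture has recently appeared as a preprint (OpenAI, 2026), but we keep the dependence explicit. Assumption (S) is the Small Set Expansion Hypothesis (Raghavendra and Steurer, 2010) together with NP $\not\subseteq$ BPP. We use three known results.

**Fact 1** (Raghavendra and Steurer, 2009). The value $\alpha(\lambda)$ is at least the infimum, over enough budget instances, of $f^*$ divided by the optimal value of the relaxation.

**Fact 2** (Austrin, 2010). Assume (U). Let $D$ be a finitely supported distribution of configurations with $|u|,|v|<1$ and $w\ge uv$. Then $\alpha(\lambda)\le\sup_t\mathrm{val}(D,t)/\mathrm{sdp}(D)$, where $t$ ranges over odd functions.

**Fact 3** (Ghoshal and Lee, 2022, Theorem 1.3). Assume (S). There are constants $C_1,C_2>0$ such that, for each $0<\delta<1/4$, it is NP-hard to distinguish graphs in which some $\delta$ fraction of the vertices induces at least a $C_1\delta/\log(1/\delta)$ fraction of the edges from graphs in which every such set induces at most a $C_2\delta^2$ fraction.

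## 3. Complexity Results for Enough Budget Instances

**Theorem 1.** *Assume (U). For enough budget instances with at most two players per item,*
$$\alpha(\lambda)=\alpha_{GW}-\sigma|1-2\lambda|+o(|1-2\lambda|)\qquad(\lambda\to1/2),$$
*where $\sigma$ is defined by Eq. (8) and satisfies $0.040<\sigma<0.067$. Moreover, there is a constant $\sigma_0>0$ such that $\alpha(\lambda)\le\alpha_{GW}-\sigma_0|1-2\lambda|$ for every $\lambda$.*

We prove the theorem in this section, except for the numerical bounds, which are derived in Section 5.

### 3.1. Critical Distributions

Let $K$ be the set of pairs $(u,v)$ satisfying Eq. (3) with $w=\rho$. We use the coordinates $u=r\cos\xi$ and $v=r\cos(\xi+\theta)$. The covariance determinant of $(X,Y)$ is then
$$\Delta=(1-r^2)\sin^2\theta=(1-u^2)\sin^2\theta-(v-\rho u)^2.\tag{7}$$
The set $K$ is the rectangle
$$r|\cos(\xi+\theta/2)|\le\cos(\theta/2),\qquad r|\sin(\xi+\theta/2)|\le\sin(\theta/2).$$
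Hence $\Delta>0$ on $K$ except at the corners $\pm(1,\rho)$ and $\pm(\rho,1)$. A whole level curve of $r$ lies in $K$ exactly when $r\le R:=\sin(\theta/2)$. Let $\mathcal E$ be the filled ellipse $\{r\le R\}$.

For a measure $\nu$ on $K$, put $Q(\nu,t)=\int M_t(u,v,\rho)\,d\nu$. We call a probability measure $\nu$ on $K$ *critical* if it is invariant under $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(-u,-v)$, and $Q(\nu,t)\le q$ for all $t\in\mathcal T$. The point mass at the origin is an example. We define
$$\ell(u)=\alpha_{GW}u-\tfrac2\pi\arcsin u,\qquad\sigma=\frac1{1+\rho}\sup_{\nu\text{ critical}}\int|\ell(u)+\ell(v)|\,d\nu.\tag{8}$$
The function $\ell$ is odd, and it is increasing on $[-\rho,\rho]\supset[-R,R]$.

**Lemma 1.** *Let $\eta$ be a finite signed measure on $(0,\infty]$ with $\int\Psi(sz)\,d\eta(z)=0$ for all $s>0$. Then $\eta=0$.*

**Proof.** Letting $s\to0$ gives $\eta(\{\infty\})=0$. Differentiation gives $\int ze^{-s^2z^2/2}d\eta(z)=0$ for all $s>0$. The claim follows from the uniqueness of Laplace transforms. □

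**Lemma 2.** *A critical measure is supported on $\mathcal E$ and is invariant under every shift of $\xi$.*

**Proof.** By Eq. (5), we have $\mathbb E\,Q(\nu,|S|)=q$. Criticality and continuity give $Q(\nu,s)=q$ for all $0<s<\infty$. Thus each of these linear functions maximizes $Q(\nu,\cdot)$ over $\mathcal T$.

For $|u|<1$, let $\varphi_u$ be the density of $X$. Given $X=-su$, the variable $Y+sv$ has mean $s(v-\rho u)/(1-u^2)$ and variance $\Delta/(1-u^2)$. Therefore
$$\frac{\partial}{\partial\tau}\mathbb E[\operatorname{sgn}(X+\tau)\operatorname{sgn}(Y+sv)]\Big|_{\tau=su}=2\varphi_u(su)\Psi(s\zeta),\qquad\zeta(u,v)=\frac{v-\rho u}{\sqrt{(1-u^2)\Delta}}.\tag{9}$$
This also holds at $\pm(\rho,1)$, with $\zeta=\pm\infty$.

Perturb $su$ by a small multiple of a continuous odd function $h$ vanishing near $\pm1$. The derivatives are bounded, so maximality and the symmetry in $u,v$ give
$$\int h(u)\varphi_u(su)\Psi(s\zeta)\,d\nu=0.$$
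For even $h$, the same equation follows from the symmetry under negation. Hence, for $\nu$-almost every $u\in(-1,1)$, we have $\mathbb E_\nu[\Psi(s\zeta)\mid u]=0$ for all rational $s>0$, and thus for all $s>0$. By Lemma 1, the conditional law of $\zeta$ is symmetric.

By Eq. (7), for fixed $u$ the value $\zeta$ is an odd, strictly increasing function of $v-\rho u$. So $\nu$ is invariant under $(u,v)\mapsto(u,2\rho u-v)$; the two points with $|u|=1$ are fixed by this map. Composing with the exchange of $u$ and $v$, we obtain invariance under $(u,v)\mapsto(v,2\rho v-u)$, which is the shift $\xi\mapsto\xi+\theta$. Since $\theta/\pi$ is irrational, $\nu$ is invariant under all shifts. Its support lies in $K$, and hence in $\mathcal E$. □

In particular, the marginals of a critical $\nu$ are absolutely continuous, apart from a possible atom at zero. By almost everywhere approximation, $Q(\nu,t)\le q$ extends to the class $\overline{\mathcal T}$ of all odd Borel functions $t:[-R,R]\to[-\infty,\infty]$.

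The next lemma is the reason why $\sigma$ is positive. Let $\nu_0$ be the probability measure on $\mathcal E$ whose density with respect to $du\,dv$ is proportional to $\sqrt\Delta$.

**Lemma 3.** *The measure $\nu_0$ is critical. If $t_k\in\overline{\mathcal T}$ and $Q(\nu_0,t_k)\to q$, then a subsequence of $t_k(u)$ converges almost everywhere to $su$, for some $s\in[-\infty,\infty]$.*

**Proof.** See Appendix. □

A small reweighting of $\nu_0$ can offset the advantage of one slope $s$ over another.

**Lemma 4.** *Let $F$ be continuous on $[0,\infty]$ with $\mathbb E\,F(|S|)=0$, and let $\varepsilon>0$. There is a bounded Borel function $g$ with $\int g\,d\nu_0=0$ and $|Q(g\nu_0,s)-F(s)|\le\varepsilon$ for all $s\in[0,\infty]$.*

**Proof.** For bounded $g$ of mean zero, the functions $s\mapsto Q(g\nu_0,s)$ form a subspace of $C[0,\infty]$. The law of $|S|$ annihilates it, by Eq. (5). By the Hahn–Banach theorem, it suffices to show that every annihilating signed measure $\eta$ is a multiple of this law. Subtracting a multiple, we may assume that $\eta$ has total mass zero, and we show that $\eta=0$.

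The function $H=\int M_s\,d\eta(s)$ is constant almost everywhere on $\mathcal E$. It is the sum of a continuous function and $\eta(\{\infty\})\operatorname{sgn}(uv)$. Hence $\eta(\{\infty\})=0$, and $H$ is constant on $\mathcal E$.

Take $r=R$. Let $Z=(Z_1,Z_2)=(sR+\sqrt{1-R^2}\,G_1,\ G_2)$, where $G_1,G_2$ are independent standard normal variables. The projections of $Z$ on the directions $\xi$ and $\xi+\theta$ have the same joint law as $X+su$ and $Y+sv$. Thus
$$M_s=\mathbb E\,\Lambda(\xi-\arg Z),\qquad\Lambda(\xi)=\operatorname{sgn}(\cos\xi\cos(\xi+\theta)).$$
So $H$, as a function of $\xi$, is the convolution of $\Lambda$ with the $\eta$-mixture $\omega$ of the laws of $\arg Z$ modulo $\pi$.

For $k\ne0$, the $k$th Fourier coefficient of $\Lambda$ on $\mathbb R/\pi\mathbb Z$ has modulus $2|\sin k\theta|/(\pi|k|)\ne0$. Since $H$ is constant and $\omega$ has mass zero, we get $\omega=0$. Evaluating $\omega$ on the directions with $|Z_2|<a|Z_1|$ gives $\int\mathbb E\,\Psi(a|Z_1|)\,d\eta(s)=0$ for every $a>0$. By Lemma 1, the $\eta$-mixture of the laws of $|Z_1|$ vanishes. Its cosine transform is
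$$e^{-(1-R^2)a^2/2}\int\cos(aRs)\,d\eta(s).$$
The cosine transform is injective on finite signed measures on $[0,\infty)$, so $\eta=0$. □

### 3.2. The Lower Bound

**Lemma 5.** *Without any complexity assumption, $\alpha(\lambda)\ge\alpha_{GW}-\sigma\mu-o(\mu)$.*

**Proof.** Suppose not. By Fact 1, there are $\sigma'>\sigma$, positive $\mu_k\to0$, and instances whose optimal relaxed solutions have distributions $D_k$ with
$$f_k^*\le(\alpha_{GW}-\sigma'\mu_k)\,\mathrm{sdp}(D_k).\tag{10}$$
A uniformly random reversing vector shows that $\mathrm{sdp}(D_k)\ge1$. Pass to a subsequence along which $D_k$ converges weakly to $D$. Then $\int(1+w)\,dD\ge1$. Since $\mathrm{val}(D_k,t)\le f_k^*$, we obtain
$$\int(1+M_t)\,dD\le\alpha_{GW}\int(1+w)\,dD\qquad(t\in\mathcal T).\tag{11}$$

Average this over $t(u)=|S|u$. By Eqs. (5) and (6), $D$ is supported on $w\in\{\rho,-1\}$. At $w=-1$ we have $v=-u$ and $Y=-X$, so $1+M_t$, $1+w$ and $\ell(u)+\ell(v)$ all vanish. The part at $w=\rho$ has positive mass. After normalization and symmetrization it is critical, by Eq. (11). Consequently,
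$$\int(\ell(u)+\ell(v))\,dD\le\sigma\int(1+w)\,dD.$$

On the other hand, Eqs. (4)–(6) give
$$f_k^*\ge\mathbb E\,\mathrm{val}(D_k,|S|)\ge\alpha_{GW}\,\mathrm{sdp}(D_k)-\mu_k\int(\ell(u)+\ell(v))\,dD_k.$$
Comparing with Eq. (10) and taking the limit yields $\sigma'\le\sigma$, a contradiction. □

### 3.3. The Upper Bound

We first extend Fact 2 to every distribution $D$ on $\mathcal E\times\{\rho\}$. Replace each bias $u$ by $\hat u$, the value $(1-\delta)u$ rounded toward zero to a multiple of $\delta^2$. For small $\delta$, the new distribution is finitely supported, satisfies Eq. (3), and has $\hat u\hat v\le R^2<\rho$. An odd function $t$ on the grid defines $t'\in\overline{\mathcal T}$ by $N_{t'}(u)=N_t(\hat u)$. The correlation of $X$ and $Y$ changes by $O(\delta)$ and stays away from $\pm1$. Hence the two rounded values differ by $O(\delta)$ uniformly in $t$, and so do the relaxed values. Letting $\delta\to0$ gives the extension.

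**Lemma 6.** *Under (U), $\alpha(\lambda)\le\alpha_{GW}-\sigma\mu+o(\mu)$.*

**Proof.** Fix a critical $\nu$ and $0<\varepsilon<1$. Put $\nu_1=(1-\varepsilon)\nu+\varepsilon\nu_0$, and define
$$L(t)=\int\operatorname{sgn}(u+v)\,(N_t(u)+N_t(v))\,d\nu_1,\qquad\bar L=\mathbb E\,L(|S|).$$
For linear functions, $L(s)$ is odd and continuous on $[-\infty,\infty]$, and it is nonnegative for $s\ge0$. Also $Q(\cdot,s)$ is even in $s$. Applying Lemma 4 to $F=\bar L-L$, we thus obtain a bounded $g$ of mean zero with
$$Q(g\nu_0,s)+L(s)\le\bar L+\varepsilon\qquad(-\infty\le s\le\infty).\tag{12}$$

For small $\mu$, the measure $\nu_1+\mu g\nu_0$ is a probability measure. Draw $(u,v)$ from it, negate both entries if $u+v<0$, and set $w=\rho$. Call the resulting distribution $D_\mu$. Negation does not change $M_t$ for odd $t$. Therefore, uniformly in $t\in\overline{\mathcal T}$,
$$\begin{aligned}\mathrm{sdp}(D_\mu)&=1+\rho+\mu\textstyle\int|u+v|\,d\nu_1+O(\mu^2),\\ \mathrm{val}(D_\mu,t)&=1+Q(\nu_1,t)+\mu\,[\,Q(g\nu_0,t)+L(t)\,]+O(\mu^2).\end{aligned}\tag{13}$$

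We claim that, for all sufficiently small $\mu>0$,
$$\sup_t\mathrm{val}(D_\mu,t)\le1+q+\mu(\bar L+2\varepsilon).\tag{14}$$
Otherwise, take $\mu_k\to0$ and functions $t_k$ violating this bound. The bracket in Eq. (13) is bounded, and both $Q(\nu,t_k)$ and $Q(\nu_0,t_k)$ are at most $q$. Hence $Q(\nu_0,t_k)\to q$. By Lemma 3, a subsequence converges almost everywhere to a linear function. The marginals of $\nu_1$ are absolutely continuous away from zero, and $t_k(0)=0$. So the bracket converges along the subsequence, and its limit is at most $\bar L+\varepsilon$ by Eq. (12). Since $Q(\nu_1,t_k)\le q$, this contradicts the choice of $t_k$.

By Eq. (5) and the monotonicity of $\ell$,
$$\alpha_{GW}\int|u+v|\,d\nu_1-\bar L=\int|\ell(u)+\ell(v)|\,d\nu_1.$$
The extended Fact 2, with Eqs. (13) and (14), now gives
$$\liminf_{\mu\downarrow0}\frac{\alpha_{GW}-\alpha(\lambda)}{\mu}\ge\frac{(1-\varepsilon)\int|\ell(u)+\ell(v)|\,d\nu-2\varepsilon}{1+\rho}.$$
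Let $\varepsilon\to0$ and take the supremum over $\nu$. □

**Proof of Theorem 1.** Lemmas 5 and 6 give the expansion, and $\sigma>0$ by Lemma 3. For the last statement, let $0\le\mu'<\mu$. Split each item into two copies with profits $p_i(1\pm\mu'/\mu)/2$, and give the second copy the opposite initial signals. By Eq. (2), the objective of the new instance at $\mu$ equals that of the old instance at $\mu'$. Thus $\alpha$ is nonincreasing in $\mu$. For some small $\mu_0>0$, it follows that
$$\alpha(\lambda)\le\alpha_{GW}-\tfrac12\sigma\min\{\mu,\mu_0\}\le\alpha_{GW}-\tfrac12\sigma\mu_0\,\mu.\qquad\square$$

## 4. An Approximation Algorithm for General Budgets

The difficult items are those with two initially red signals, since both players must be reversed to obtain the larger weight. They form a quadratic knapsack problem, for which we first give a procedure.

For a multigraph on the players with edge weights $p_e$, let $p(T)$ be the weight induced by a set $T$, and $c(T)$ the cost of $T$. The relaxation below is a standard one (e.g., see Helmberg et al., 2000). The gain of a logarithmic factor from Gaussian correlations also appears in Ghoshal and Lee (2022), whose guarantee depends on the budget fraction. Ours depends only on the fraction of the edge weight in an optimal solution. Logarithms are natural.

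**Procedure PAIRS**

Input: A weighted multigraph on players with $c_j\le b/2$.
Output: A set of players of cost at most $b$.

Step 1. Consider positive semidefinite matrices $(y_{jk})$, with $y_j=y_{jj}$, such that
$$0\le y_{jk}\le y_j\le1,\qquad\sum_lc_ly_l\le b,\qquad\sum_lc_ly_{jl}\le by_j\tag{15}$$
for all $j,k$. Find one for which $\sum_ep_ey_e$ is at least half the maximum. Discard the players with $y_j=0$.

Step 2. Draw jointly Gaussian standard variables $G_j$ with correlations $\kappa_{jk}=y_{jk}/\sqrt{y_jy_k}$. Put $a_j=\sqrt{\frac12\log(1/y_j)}$ and $Z_j=y_j\exp(a_jG_j-a_j^2/2)$.

Step 3. Put each $j$ into $T$ independently with probability $\min\{1,Z_j/24\}$. If $c(T)>2b$, return the empty set.

Step 4. Pack $T$ into bins of capacity $b/2$ by the next-fit rule. Return the union of at most two bins that induces the largest weight.

The program in Step 1 is bounded and has the interior point $y_j=\delta$, $y_{jk}=\delta^2$ $(j\ne k)$, for a small $\delta$ of polynomial bit length. So the procedure runs in polynomial time. Let $\psi(y)=y\log^2(e^2/y)$, which is increasing on $(0,1]$.

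**Lemma 7.** *Let $W$ be the total edge weight, and suppose that a set of cost at most $b$ induces weight $\varepsilon W>0$. Then the output of PAIRS induces expected weight $\Omega(\psi(\varepsilon)\,\varepsilon W)$.*

**Proof.** Fix an edge $jk$, and put $H_{jk}=\mathbb E[Z_jZ_k]=y_jy_k\exp(a_ja_k\kappa_{jk})$. Let $\mathbb P'$ be the probability measure with density $Z_jZ_k/H_{jk}$. Under $\mathbb P'$, the mean of $G_l$ is shifted to $a_j\kappa_{jl}+a_k\kappa_{kl}$. Hence, for every player $l$,
$$\mathbb E'Z_l=y_l\,e^{a_la_j\kappa_{jl}+a_la_k\kappa_{kl}}\le\tfrac12y_l\bigl(e^{2a_la_j\kappa_{jl}}+e^{2a_la_k\kappa_{kl}}\bigr).$$
Since $0\le\kappa_{jl}\le1$, convexity gives $e^{2a_la_j\kappa_{jl}}\le1+\kappa_{jl}e^{a_l^2+a_j^2}=1+y_{jl}/(y_jy_l)$. Thus
$$\mathbb E'Z_l\le y_l+\frac{y_{jl}}{2y_j}+\frac{y_{kl}}{2y_k}.$$
By Eq. (15), we get $\mathbb E'Z_l\le2$ and $\mathbb E'\sum_lc_lZ_l\le2b$. So the event $Z_j+Z_k+\sum_lc_lZ_l/b\le12$ has $\mathbb P'$-probability at least $1/2$.

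Condition on a vector $Z$ in this event. Both $j$ and $k$ enter $T$ with probability $Z_jZ_k/576$. Independently, the other members of $T$ cost at most $b$ with probability at least $1/2$, by Markov's inequality. Since $c_j+c_k\le b$,
$$\mathbb P[\,j,k\in T,\ c(T)\le2b\,]\ge H_{jk}/2304.$$
Any two consecutive bins in Step 4 cost more than $b/2$ together, so there are at most seven bins. Step 4 therefore loses a factor of at most 21, and the expected output is $\Omega(\sum_ep_eH_e)$.

We next show that $H_{jk}=\Omega(y\psi(y))$ for $y=y_{jk}>0$. If $y_jy_k\ge y^{3/2}$, this is immediate. Otherwise $y_j,y_k<\sqrt y$, because both are at least $y$. Then $a_j^2,a_k^2\ge\frac14\log(1/y)$, and
$$H_{jk}\ge y_jy_k\bigl(1+\tfrac12a_j^2a_k^2\kappa_{jk}^2\bigr)\ge y^2\bigl(1+\tfrac1{32}\log^2(1/y)\bigr).$$

Finally, $\sum_ep_ey_e\ge\varepsilon W/2$, and the edges with $y_e\ge\varepsilon/4$ contribute at least $\varepsilon W/4$ to this sum. For these edges, $\psi(y_e)\ge\psi(\varepsilon/4)\ge\psi(\varepsilon)/4$. □

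**Theorem 2.** *For instances with at most two players per item, general costs and budgets, and $0<\lambda\le1/2$, we have $\beta(\lambda)=\Omega(\sqrt\lambda\log(1/\lambda))$. Under (S), we have $\beta(\lambda)=\Theta(\sqrt\lambda\log(1/\lambda))$. The implied constants are absolute.*

**Proof.** Let $T^*$ be an optimal set of reversed players. We divide the items it collects into four classes, construct candidates for each class, and return the best candidate.

(i) *Items with no reversed player, or with two reversed players that were initially blue.* Since $\lambda\le1-\lambda$, these contribute at most $f(0)$.

(ii) *Items with exactly one reversed player.* Let $d_j$ be the weighted profit obtained from the items of player $j$ when $j$ alone is reversed. The class contributes at most $\sum_{j\in T^*}d_j$. Solve the knapsack problem with values $d_j$ within a factor $1/2$, and reverse each chosen player independently with probability $1/2$. Each term of a chosen $d_j$ is obtained with probability at least $1/4$, and two terms of the same item correspond to disjoint events. In expectation, this gives at least $1/8$ of the contribution.

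The remaining items have two initially red signals, both reversed by $T^*$. Regard all items with two initially red signals as weighted edges. Reversing a set $T$ yields at least $p(T)/2$.

(iii) *Edges at a player of cost more than $b/2$.* The set $T^*$ has at most one such player $h$. Try each $h$, and solve the knapsack problem on its neighbors with capacity $b-c_h$ within a factor $1/2$. This gives at least $1/4$ of the contribution.

(iv) *Edges between players of cost at most $b/2$.* Let all such edges have weight $W$, of which $T^*$ induces $\varepsilon W$. Put $\Gamma=\sqrt\lambda\log(e^2/\lambda)$ and $\varepsilon_0=\sqrt\lambda/\log(e^2/\lambda)$. If $\varepsilon\le\varepsilon_0$, then $f(0)\ge\lambda W\ge\Gamma\varepsilon W$. Otherwise $\psi(\varepsilon)\ge\psi(\varepsilon_0)\ge\Gamma/4$, and PAIRS gives $\Omega(\Gamma\varepsilon W)$ by Lemma 7.

One class contributes at least $f^*/4$, and $\Gamma$ is bounded. This proves the first statement.

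For the upper bound, we may assume $\lambda<1/16$. Apply Fact 3 with a rational $\delta\in[\sqrt\lambda/2,\sqrt\lambda]$. Let the vertices be the players, and let the budget allow a $\delta$ fraction of them. Let the edges be items with two red signals and total profit one. In the first case of Fact 3, we have $f^*\ge C_1\delta/(2\log(1/\delta))$. In the second, we have $f^*\le\lambda+C_2\delta^2$. The quotient is $O(\sqrt\lambda\log(1/\lambda))$. □

## 5. Numerical Bounds on the Slope

It remains to verify $0.040<\sigma<0.067$. We have $R=0.39423\ldots$ and $\cos(\theta/2)=0.9190\ldots$. By the convexity of $\arcsin$ on $[0,1]$, every $0<u\le R$ satisfies
$$0.2241<\alpha_{GW}-\frac\theta{\pi R}\le\frac{\ell(u)}u\le\alpha_{GW}-\frac2\pi<0.2420.\tag{16}$$

The sign of $\ell(u)+\ell(v)$ on $\mathcal E$ is that of $\cos(\xi+\theta/2)$. For fixed $r\le R$, the mean of $|\ell(u)+\ell(v)|/(1+\rho)$ over $\xi$ is therefore
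$$\frac2{\pi(1+\rho)}\int_{-(\pi-\theta)/2}^{(\pi-\theta)/2}\ell(r\cos\xi)\,d\xi.$$
If $\ell(u)$ is replaced by $u$, this equals $2r/(\pi\cos(\theta/2))=(0.6927\ldots)\,r$. Lemma 2 and Eq. (16) then give
$$\sigma\le0.2420\times0.6928\times0.3943<0.067.$$

Under the critical measure $\nu_0$, the mean of $r$ is
$$\frac{\int_0^Rr^2\sqrt{1-r^2}\,dr}{\int_0^Rr\sqrt{1-r^2}\,dr}=\frac{3(2\theta-\sin2\theta)}{32(1-\cos^3(\theta/2))}>0.260.$$
Hence $\sigma\ge0.2241\times0.6927\times0.260>0.040$.

For comparison, the algorithm of Brakensiek et al. (2023) shows that the whole decrease of $\alpha$ from $\mu=0$ to $\mu=1$ is less than $0.00443$.

## 6. Concluding Remarks

We examined how the coefficient $\lambda$ governs the approximability of problem CIC with at most two players per item. Under (U), the enough budget threshold has a unique maximum at $\lambda=1/2$, where it has a corner. Under (S), the general budget threshold vanishes at the rate $\sqrt\lambda\log(1/\lambda)$ as $\lambda\to0$.

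The restriction to two players is needed for Theorem 2. In its hardness construction, give each item a private third player with cost $b$ and a blue signal. Reversing such a player exhausts the budget and collects only one item. Any other solution has value $(1-\lambda)p(T)$. So with three players the problem contains the densest $k$-subgraph problem for every $\lambda\le1/2$, and has no constant ratio under (S).

For future research, it would be interesting to evaluate the supremum in Eq. (8) exactly. We also leave open whether the corner persists when each item initially has one blue and one red signal. That case interpolates between MAX CUT and MAX DI-CUT, and it requires rounding functions that are not odd.

## Appendix: A Proof of Lemma 3

We bound $Q(\nu_0,t)$ by an expression which does not depend on $t$, with equality for linear functions.

On $\mathcal E$, the correlation of $X$ and $Y$ is $\kappa(u,v)=(\rho-uv)/\sqrt{(1-u^2)(1-v^2)}\in(0,1)$. The density of $\nu_0$ is
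$$\gamma(u,v)=C\sqrt{(1-u^2)(1-v^2)}\,\sqrt{1-\kappa(u,v)^2}\tag{17}$$
on $\mathcal E$, and zero elsewhere. Let $U$ be the set of interior points of $\mathcal E$ with $u,v>0$. If $u,v>0$ and $(u,-v)\in\mathcal E$, then $(u,v)\in U$, and $\kappa_\pm=\kappa(u,\pm v)$ satisfy $0<\kappa_+<\kappa_-<1$.

For standard normal variables $G,G'$ with correlation $\kappa$, put
$$B_\kappa(\tau,\tau')=\mathbb E[\operatorname{sgn}(G+\tau)\operatorname{sgn}(G'+\tau')].$$
This function is unchanged when both arguments are negated. Its mixed derivative is four times the joint density of $(G,G')$. For $(u,v)\in U$ and $s,s'\in[-\infty,\infty]$, define
$$A(s,s')=\gamma(u,v)B_{\kappa_+}(\tau,\tau')+\gamma(u,-v)B_{\kappa_-}(\tau,-\tau'),\qquad\tau=\frac{su}{\sqrt{1-u^2}},\quad\tau'=\frac{s'v}{\sqrt{1-v^2}}.$$
The dependence of $A$ on $(u,v)$ is suppressed. Here and below, terms with $\kappa_-$ are omitted when $(u,-v)\notin\mathcal E$. For $t\in\overline{\mathcal T}$, write $s(u)=t(u)/u$. Then
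$$Q(\nu_0,t)=2\iint_UA(s(u),s(v))\,du\,dv.\tag{18}$$

**Signs.** We claim that $A(s,s')\le A(|s|,|s'|)$, strictly when $s$ and $s'$ are nonzero and of opposite signs. Equality is clear in the other cases. For $s,s'>0$, let $P_\kappa=\mathbb P[|G|<\tau,\ |G'|<\tau']$. Then
$$A(s,s')-A(s,-s')=2\gamma(u,v)P_{\kappa_+}-2\gamma(u,-v)P_{\kappa_-}.$$
With $\varphi$ the standard normal density,
$$\sqrt{1-\kappa^2}\,P_\kappa=\int_{-\tau}^{\tau}\varphi(z)\int_{-\tau'}^{\tau'}\varphi\Bigl(\frac{z'-\kappa z}{\sqrt{1-\kappa^2}}\Bigr)dz'\,dz.$$
As $\kappa$ increases, the bell curve in the inner integral moves away from the center of the interval, and it becomes narrower at the same height. The first change does not increase the integral, and the second strictly decreases it. The claim follows from Eq. (17).

**Mixed derivative.** For $0<s,s'<\infty$, Eq. (17) shows that $\partial_1\partial_2A(s,s')$ is a positive multiple of
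$$\exp\Bigl(-\frac{\tau^2+\tau'^2-2\kappa_+\tau\tau'}{2(1-\kappa_+^2)}\Bigr)-\exp\Bigl(-\frac{\tau^2+\tau'^2+2\kappa_-\tau\tau'}{2(1-\kappa_-^2)}\Bigr).$$
This is positive, since $0<\kappa_+<\kappa_-$.

**Calibration.** For $s,s'\in[0,\infty]$, put
$$A^0(s,s')=A(0,0)+\int_0^s\partial_1A(a,a)\,da+\int_0^{s'}\partial_2A(a,a)\,da.$$
For $s\le s'$, the fundamental theorem of calculus gives
$$A^0(s,s')-A(s,s')=\int_s^{s'}\int_s^{a'}\partial_1\partial_2A(a,a')\,da\,da',$$
and the case $s\ge s'$ is symmetric. Together with the two preceding paragraphs, this shows that
$$d_{uv}(s,s')=A^0(|s|,|s'|)-A(s,s')$$
is nonnegative and vanishes exactly when $s=s'$.

By Eq. (9),
$$\partial_1A(a,a)=2u\varphi_u(au)\bigl[\gamma(u,v)\Psi(a\zeta(u,v))+\gamma(u,-v)\Psi(a\zeta(u,-v))\bigr].$$
The integral of its absolute value over $a>0$ is bounded uniformly on $U$, and the same is true of $\partial_2A(a,a)$. Hence $d_{uv}$ is continuous on $[-\infty,\infty]^2$, and we may exchange the order of integration. For fixed $u$ and $a$, the integral of the bracket over $v>0$ equals
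$$\int_{-R}^R\gamma(u,v)\Psi(a\zeta(u,v))\,dv=0,$$
because $\gamma$ is even and $\zeta$ is odd in $v-\rho u$, by Eq. (7). The term with $\partial_2A$ vanishes in the same way on integration over $u$. Therefore the integral of $A^0(|s(u)|,|s(v)|)$ over $U$ does not depend on $t$. By Eq. (18),
$$Q(\nu_0,0)-Q(\nu_0,t)=2\iint_Ud_{uv}(s(u),s(v))\,du\,dv\ge0.\tag{19}$$
Equality holds for every linear $t$. Averaging over the slope $|S|$ and using Eq. (5), we obtain $Q(\nu_0,0)=q$. Thus $\nu_0$ is critical.

**Near equality.** Suppose that $Q(\nu_0,t_k)\to q$, and write $s_k(u)=t_k(u)/u$. By Eq. (19), along a subsequence, $d_{uv}(s_k(u),s_k(v))\to0$ for almost every $(u,v)\in U$. Each $d_{uv}$ is continuous on a compact square and vanishes only on its diagonal. Hence
$$\arctan s_k(u)-\arctan s_k(v)\to0\quad\text{for almost every }(u,v)\in U.\tag{20}$$

The point $(R,\rho R)$ has $r=R$, and the point $(0,\rho R)$ has $r=R\cot\theta<R$. By convexity, $(u,\rho R)\in U$ for every $0<u<R$. Thus the sections of $U$ over any two such values of $u$ share an interval.

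By Fubini's theorem, for $u$ in a set of full measure, Eq. (20) holds for almost every $v$ in the section over $u$. For any two members $u,u_0$ of this set, a common $v$ gives $\arctan s_k(u)-\arctan s_k(u_0)\to0$. Fix $u_0$, and pass to a further subsequence with $s_k(u_0)\to s\in[-\infty,\infty]$. Then $t_k(u)\to su$ almost everywhere. □
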